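\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{property}{Property}

\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\norm}{norm}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\nfd}{nfd}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\lik}{lik}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title[Chance perfectness and E-admissibility]{Subtree Perfectness Before the First Decision: A Characterization of E-Admissibility for Decision Trees with Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

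\begin{abstract}
We require subtree perfectness only at nodes to which chance alone leads, for decision trees over a finite possibility space that may contain lotteries with rational chances. Together with plan reduction, this is necessary and sufficient for a normal form operator to be E-admissibility, with Bayesian updating, for a set of state-dependent and possibly non-Archimedean utilities. No choice function, ordering, or convexity axiom is assumed. If plan reduction is replaced by the avoidance of strictly dominated strategies, then a unique closed set of real-valued expected utilities determines the operator up to ties. Stronger dominance conditions and a continuity condition give exactly E-admissibility for closed sets of probability--utility pairs with positive probabilities. We also show that a subtree perfect extensive form operator either permits a strictly dominated strategy or selects among the maximizers of a single expected utility.
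\end{abstract}

\maketitle

\section{Introduction}

A subject who is about to make her first decision has often reached it by chance: had things gone otherwise, she would be facing a different problem. She can solve the problem in front of her, or she can solve the larger problem that includes the other branches, and read off the relevant part. We call a method of solution \emph{chance perfect} if the two answers always agree.

This is one part of \emph{subtree perfectness}, which Huntley and Troffaes \cite{HT} adapted from Selten \cite{Selten}. Subtree perfectness asks for the same agreement at every node that an optimal strategy reaches, including nodes that follow decisions. Extending work of Hammond \cite{Hammond}, they proved that a choice function can be subtree perfect only if it comes from a total preorder. This excludes the usual set-valued criteria of imprecise probability. Among these are \emph{maximality} \cite{Walley}, which rejects an option when some one rival is better under every distribution in a given set, and \emph{E-admissibility} \cite{Levi}, which keeps an option when it is best under at least one of them. Both criteria admit backward induction, so neither test in \cite{HT} tells them apart.

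The trees that force a total preorder place a decision in front of the subtree. A subject with incomplete preferences may well have a reason to look back at such a point, since she has already committed herself to something. She has no such reason when the other branches were lost by chance. It is therefore natural to ask which theories of choice are chance perfect.

Maximality is not. Table~\ref{tab:tickets} lists five tickets for the same prize. Suppose the subject knows nothing about the weather and must pick one of $A$, $B$, and $C$. No ticket is better than another in both states, so all three are maximal. Now suppose she learns that this choice was offered because a fair coin landed heads, and that on tails she would have picked from $A'$ and $B'$. The strategy `$C$ on heads, $A'$ on tails' wins with chance $5/12$ if it rains and $2/12$ if not. The strategy `$A$ on heads, $B'$ on tails' wins with chances $6/12$ and $3/12$. Pairing $C$ with $B'$ fails in the same way. So no maximal strategy uses $C$: a branch that did not occur has changed the solution.

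\begin{table}[ht]
\begin{tabular}{r|ccc|cc}
 & $A$ & $B$ & $C$ & $A'$ & $B'$\\ \hline
rain & $1$ & $0$ & $1/3$ & $1/2$ & $0$\\
no rain & $0$ & $1$ & $1/3$ & $0$ & $1/2$
\end{tabular}
\medskip
\caption{Chance of the prize for each ticket.}\label{tab:tickets}
\end{table}

It is easy to see that E-admissibility is chance perfect. Our goal is the converse. We start from an arbitrary \emph{normal form operator}, that is, any map from decision trees to non-empty sets of strategies. It need not come from a choice function, and it may depend on the shape of the tree. The possibility space is finite, the rewards are arbitrary, and, as in Hammond's work, trees may contain lotteries, here with rational chances. We prove three main results.
\begin{enumerate}[label=(\roman*)]
\item An operator is chance perfect, and treats alike any two strategies of one tree that give the same chances of the same rewards in every state, if and only if it is E-admissibility for a set of utilities, updated by Bayes's rule (Theorem~\ref{thm:main}). These utilities may be state-dependent and non-Archimedean.
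\item If an operator is chance perfect and never selects a strictly dominated strategy, then, up to the breaking of ties, it is E-admissibility for a unique closed set of real-valued state-dependent expected utilities (Theorem~\ref{thm:dominance}).
\item Chance perfectness, two dominance conditions, and a continuity condition characterize E-admissibility for closed sets of probability--utility pairs with strictly positive probabilities (Theorem~\ref{thm:pairs}).
\end{enumerate}
So the argument from decision trees to expected utility has two separate parts. Under the equal treatment in (i), perfectness before the first decision already yields expected utilities and Bayesian updating. Perfectness after decisions adds only that a single utility suffices (Theorem~\ref{thm:single}).

E-admissibility has been axiomatized before, by Seidenfeld, Schervish, and Kadane \cite{SSK}, by De Bock and De Cooman \cite{DBDC}, and by De Bock \cite{DB}. These authors start from a choice function. They assume that a rejected option stays rejected when options are added, they assume forms of linearity, and they add a convexity (or mixing) axiom: an optimal option stays optimal when mixtures of the available options are added. The convexity axiom is what excludes maximality, and it has been set aside for that reason \cite{VDM}. We assume none of these axioms, and derive them from a condition on sequential choice. For a choice function, one axiom turns out to be enough (Corollary~\ref{cor:static}). In method, the closest precedents are Myerson's theorem on linear social choice functions \cite{Myerson}, for single-valued choice, and the theorem of Sandomirskiy, Sung, Tamuz, and Wincelberg \cite{SSTW}, for random choice.

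Section~\ref{sec:trees} describes our decision trees, and Section~\ref{sec:solving} their solutions. Section~\ref{sec:chance} defines chance perfectness and proves the first characterization. Section~\ref{sec:dominance} obtains real-valued probabilities and utilities. Section~\ref{sec:discussion} treats full subtree perfectness, the extensive form, backward induction, the need for lotteries, and related work. The lemmas are proved in the appendix.

\section{Decision Trees}\label{sec:trees}

\subsection{Definition}

Let $\Omega$ be a finite non-empty possibility space and $\R$ a non-empty set of rewards. An \emph{experiment} is a list $(\ell_1,\dots,\ell_n)$ of non-zero maps from $\Omega$ to the non-negative rationals, with sum $1$. Here $\ell_i(\omega)$ is the chance of outcome $i$ in state $\omega$. An experiment is a \emph{partition} if every $\ell_i$ is an indicator, and a \emph{lottery} if every $\ell_i$ is constant. The lottery $(\frac12,\frac12)$ is a \emph{fair coin}.

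Fix a collection of experiments that contains all partitions and all lotteries. It need contain nothing else; further experiments allow for statistical data. A \emph{decision tree} is a finite rooted tree whose leaves carry rewards and whose other nodes are decision nodes or chance nodes. A chance node carries an experiment from the collection, and has one arc for each outcome. The trees of \cite{HT} are those that use only partitions.

The \emph{history} of a node is the sequence of experiments and outcomes that precede it, leaving out lotteries, which say nothing about the state. Its \emph{likelihood} is the product of the maps $\ell_i$ in its history. A tree is \emph{initial} if its root has empty history and no node has likelihood identically zero. We consider only initial trees and their subtrees.

A subtree keeps the history of its root, and we write $\lik(T)$ for the likelihood at the root of $T$. Two trees are the same if they have the same configuration and the same history. In particular, a subtree preceded only by lotteries and decisions is itself initial. When there are only partitions and lotteries, $\lik(T)$ is the indicator of the conditioning event $\mathrm{ev}(T)$ of \cite{HT}.

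\subsection{Notation}

The subtree of $T$ at a node $N$ is $\st_N(T)$. For a set $\mathcal{T}$ of trees, $\st_N(\mathcal{T})$ is the set of subtrees at $N$ of those members that contain $N$. Joining $T_1,\dots,T_n$ at a decision node gives $T_1\sqcup\dots\sqcup T_n$.

Let $T_1,\dots,T_m$ be initial trees, where $m=2^k$. The \emph{coin tree} $\langle T_1,\dots,T_m\rangle$ begins with $k$ tosses of a fair coin, and continues with $T_i$ after the $i$th sequence of outcomes. The roots of the $T_i$ are its \emph{ends}. Any finite list of initial trees can be placed at distinct ends of a coin tree, with leaves at the remaining ends.

\section{Solving Decision Trees}\label{sec:solving}

\subsection{Extensive and Normal Form Operators}

We use the terminology of \cite{HT}. An \emph{extensive form solution} of $T$ keeps at least one arc at each decision node, and discards whatever is cut off from the root. If it keeps exactly one arc at each, it is a \emph{normal form decision}, or \emph{strategy}. The set of strategies of $T$ is $\nfd(T)$.

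An \emph{extensive form operator} $\ext$ assigns an extensive form solution to every tree. A \emph{normal form operator} $\norm$ assigns to every tree $T$ a non-empty subset of $\nfd(T)$, whose members we call \emph{optimal}. The two are \emph{equivalent} if $\norm(T)=\nfd(\ext(T))$ for all $T$. A normal form operator is \emph{subtree perfect} if
\begin{equation}\label{eq:perfect}
\st_N(\norm(T))=\norm(\st_N(T))
\end{equation}
whenever $N$ is in some member of $\norm(T)$. An extensive form operator is subtree perfect if $\st_N(\ext(T))=\ext(\st_N(T))$ whenever $N$ is in $\ext(T)$.

\subsection{Horse Lotteries}

A \emph{horse lottery} \cite{AA} is a finitely supported map $H$ from $\Omega\times\R$ to the non-negative rationals with $\sum_r H(\omega,r)=1$ for every $\omega$. It is \emph{constant} if it does not depend on $\omega$. A reward is identified with the horse lottery that gives it for certain.

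Each strategy $U$ has a horse lottery $H_U$, where $H_U(\omega,r)$ is the chance of reward $r$ in state $\omega$ when $U$ is followed from its root. Passing through a decision node does not change the horse lottery. At a chance node with experiment $(\ell_1,\dots,\ell_n)$ and substrategies $U_1,\dots,U_n$,
\begin{equation}\label{eq:mix}
H_U(\omega,r)=\sum_{i=1}^n\ell_i(\omega)H_{U_i}(\omega,r).
\end{equation}
Every horse lottery $H$ arises from an initial tree without decision nodes: observe the state, then run a lottery. We denote this tree by $H$ as well, and we name the two strategies of $H\sqcup G$ after $H$ and $G$.

Let $\D$ be the rational vector space of all finitely supported $D\colon\Omega\times\R\to\mathbb{Q}$ with $\sum_r D(\omega,r)=0$ for every $\omega$. Each $D\in\D$ can be written as
\begin{equation}\label{eq:difference}
D=n(H-G)
\end{equation}
for a positive integer $n$ and horse lotteries $H$ and $G$. Indeed, let $H$ be uniform on a non-empty finite set containing the rewards that occur in $D$, and take $G=H-D/n$ with $n$ large. The same $n$ and $H$ serve for any finite list of vectors. We write $e_{\omega,r}$ for the indicator of the pair $(\omega,r)$.

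\subsection{E-Admissibility}

A \emph{utility} is a map $u$ from $\Omega\times\R$ to a totally ordered vector space over $\mathbb{Q}$. The space may depend on $u$. For a finitely supported rational map $F$ on $\Omega\times\R$, put
\[
u(F)=\sum_{\omega,r}F(\omega,r)u(\omega,r).
\]

\begin{definition}
For a utility $u$, let $\norm_u(T)$ be the set of strategies $U\in\nfd(T)$ that maximize $u(\lik(T)H_U)$. For a non-empty set $\M$ of utilities, \emph{E-admissibility for $\M$} is the operator
\[
\norm_\M(T)=\bigcup_{u\in\M}\norm_u(T).
\]
\end{definition}

The familiar case is $u(\omega,r)=p(\omega)v(r)$, with $p$ a probability mass function and $v$ real-valued. Then $u(\lik(T)H_U)$ is the posterior expected utility of $U$ times the probability of the history. (If that probability is zero, all strategies tie.) Our definition also allows state-dependent and lexicographic expected utility. As in \cite{SSK}, the set $\M$ need not be convex.

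\begin{lemma}\label{lem:bayes}
Let $u$ be a utility. If the root of $T$ is a chance node, then a strategy is in $\norm_u(T)$ if and only if its restriction to each child $N$ is in $\norm_u(\st_N(T))$. The operator $\norm_u$ is subtree perfect, and has an equivalent extensive form operator.
\end{lemma}

Call $Q\subseteq\D$ a \emph{total cone} if it is closed under addition and under multiplication by positive rationals, and $Q\cup(-Q)=\D$.

\begin{lemma}\label{lem:cone}
For every total cone $Q$ there is a utility $u$ with $Q=\{D\in\D\colon u(D)\ge0\}$.
\end{lemma}

\section{Chance Perfectness}\label{sec:chance}

\subsection{Definition and Examples}

A node $N$ of $T$ is \emph{reached by chance} if every node before $N$ on the path from the root is a chance node. Such a node belongs to every strategy.

\begin{definition}
A normal form operator is \emph{chance perfect} if Eq.~\eqref{eq:perfect} holds for every tree $T$ and every node $N$ of $T$ that is reached by chance.
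\end{definition}

Every subtree perfect operator is chance perfect. Restriction commutes with unions, so by Lemma~\ref{lem:bayes} every $\norm_\M$ is chance perfect too. The example of the introduction shows that maximality need not be.

Chance perfect operators can be studied on initial trees alone.

\begin{lemma}\label{lem:initial}
For every tree $T$ there is an initial tree $\widehat T$, and a bijection from $\nfd(\widehat T)$ to $\nfd(T)$, which maps $\norm(\widehat T)$ onto $\norm(T)$ for every chance perfect operator $\norm$.
\end{lemma}

\subsection{Necessary and Sufficient Conditions}

Apart from Lemma~\ref{lem:initial}, we use only two consequences of chance perfectness. Both concern fair coins.

\begin{property}[Restriction property]\label{p:restriction}
If $T$ is at an end of a coin tree $S$, then every member of $\norm(S)$ restricts there to a member of $\norm(T)$.
\end{property}

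A strategy $U$ of an initial tree $T$ is \emph{persistent} if, whenever $T$ is at an end of a coin tree $S$, some member of $\norm(S)$ restricts there to $U$.

\begin{property}[Extension property]\label{p:extension}
Every optimal strategy of an initial tree is persistent.
\end{property}

Something more is needed to make an operator attend to rewards at all: always taking the first arc is subtree perfect. We use McClennen's plan reduction \cite{McClennen}.

\begin{property}[Plan reduction]\label{p:reduction}
If $U$ and $V$ are strategies of one initial tree, and $H_U=H_V$, then both are optimal or neither is.
\end{property}

This compares strategies within a tree. Unlike Hammond's consequentialism, it makes no comparison between different trees.

The task is to find a utility behind each optimal strategy. We first find a single way of solving \emph{all} initial trees that can be combined with the given strategy.

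\begin{definition}
Let $U_i$ be a strategy of an initial tree $T_i$, for $i=0,\dots,n$. The list $(T_0,U_0),\dots,(T_n,U_n)$ is \emph{jointly optimal} if the $T_i$ can be placed at distinct ends of a coin tree $S$ so that some $W\in\norm(S)$ restricts to each $U_i$ at the corresponding end. We call $W$ a \emph{witness}.
\end{definition}

If $S$ has $m$ ends, and $W'$ is obtained from $W$ by replacing each $U_i$ with some $V_i\in\nfd(T_i)$, then by Eq.~\eqref{eq:mix},
\begin{equation}\label{eq:exchange}
H_{W'}-H_W=\frac1m\sum_{i=0}^n(H_{V_i}-H_{U_i}).
\end{equation}

\begin{lemma}\label{lem:selection}
Let $U_0$ be a persistent strategy of an initial tree $T_0$. There is a map $s$, assigning to each initial tree $T$ a strategy $s(T)$, such that
\[
(T_0,U_0),\ (T_1,s(T_1)),\ \dots,\ (T_n,s(T_n))
\]
is jointly optimal for all $n\ge0$ and all initial trees $T_1,\dots,T_n$, not necessarily distinct.
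\end{lemma}

The choices of $s$ may be repeated in this list, and they will generate a total cone. The strategy $U_0$ may be used only once, and need not be best for that cone. The proof of the next lemma deals with this by enlarging the cone.

\begin{lemma}\label{lem:support}
Suppose $\norm$ satisfies Properties~\ref{p:restriction} and~\ref{p:reduction}, and let $U_0$ be a persistent strategy of an initial tree $T_0$. Then there is a utility $u$ such that $U_0\in\norm_u(T_0)$, and $\norm_u(T)\subseteq\norm(T)$ for every initial tree $T$.
\end{lemma}

\begin{theorem}[Chance perfectness theorem]\label{thm:main}
A normal form operator is chance perfect and satisfies Property~\ref{p:reduction} if and only if it equals $\norm_\M$ for some non-empty set $\M$ of utilities.
\end{theorem}

\begin{proof}
``if''. We saw that $\norm_\M$ is chance perfect. Property~\ref{p:reduction} holds by its definition.

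``only if''. Properties~\ref{p:restriction} and~\ref{p:extension} hold. For each initial tree $T_0$ and each $U_0\in\norm(T_0)$, take a utility from Lemma~\ref{lem:support}, and let $\M$ be the set of these utilities. On initial trees, the first conclusion of the lemma gives $\norm(T)\subseteq\norm_\M(T)$, and the second gives the reverse inclusion. Both operators are chance perfect, so by Lemma~\ref{lem:initial} they agree on all trees.
\end{proof}

In particular, such an operator is induced by a choice function, although this was not assumed. Here a \emph{choice function} $\opt$ maps each non-empty finite set of horse lotteries to a non-empty subset. If a choice function is given from the start, the result can be put without reference to trees.

\begin{corollary}\label{cor:static}
For a choice function $\opt$, the following are equivalent.
\begin{enumerate}[label=(\Alph*)]
\item For all non-empty finite sets $\X$ and $\Y$ of horse lotteries, and all $H\in\X$,
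\[
H\in\opt(\X)\iff \tfrac12H+\tfrac12G\in\opt\bigl(\tfrac12\X+\tfrac12\Y\bigr)\text{ for some }G\in\Y.
\]
\item There is a non-empty set $\M$ of utilities such that, for every $\X$, $\opt(\X)$ consists of the members of $\X$ that maximize some $u\in\M$ over $\X$.
\end{enumerate}
\end{corollary}

\begin{proof}
(B) implies (A), because $\frac12H+\frac12G$ maximizes $u$ exactly when both $H$ and $G$ do. Assume (A). Call a strategy $U$ of an initial tree $T$ optimal if $H_U\in\opt(\{H_V\colon V\in\nfd(T)\})$. Property~\ref{p:reduction} is clear. By (A), Eq.~\eqref{eq:perfect} holds at both ends of a coin tree with one toss. Induction on the number of tosses gives Properties~\ref{p:restriction} and~\ref{p:extension}. Lemmas~\ref{lem:selection} and~\ref{lem:support} involve only initial trees, so we can define $\M$ as in the last proof. Now consider the tree $\bigsqcup_{H\in\X}H$.
\end{proof}

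When $\Y$ is a singleton, (A) is an ordinary independence axiom, the analogue for a coin of the mixture property in \cite{HT}. Maximality satisfies that axiom (compare \cite[Sec.~3.1.6]{HT2}). Allowing a decision on the other branch is what leads to E-admissibility.

\section{Dominance and Real-Valued Utilities}\label{sec:dominance}

We now drop plan reduction, and ask instead that the subject avoid strategies that are worse in every state.

Fix two distinct rewards $\bot$ and $\top$. Fix also a non-empty convex set $\VV$ of maps $v\colon\R\to\mathbb{R}$ with $v(\bot)=0$ and $v(\top)=1$, compact for pointwise convergence. It records what is taken for granted about rewards. If we know only that $\bot$ is worst and $\top$ is best, then $\VV$ consists of all such maps into $[0,1]$. If rewards are given in utiles, then $\VV$ is a singleton. Write $v(H,\omega)=\sum_rH(\omega,r)v(r)$.

\begin{definition}
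A horse lottery $G$ \emph{strictly dominates} $H$ if $v(G,\omega)>v(H,\omega)$ for all $\omega\in\Omega$ and $v\in\VV$. It \emph{dominates} $H$ if $v(G,\omega)\ge v(H,\omega)$ for all $\omega$ and $v$, and there is a state in which the inequality is strict for all $v$.
\end{definition}

We apply these terms to strategies through their horse lotteries. Let $\UU$ be the set of utilities
\[
u(\omega,r)=p(\omega)v_\omega(r),
\]
where $p$ is a probability mass function on $\Omega$ and each $v_\omega\in\VV$. We call $p=u(\cdot,\top)$ the \emph{prior} of $u$. The set $\UU$ is convex, because $\VV$ is, and it is compact for pointwise convergence, being a continuous image of a compact set. Clearly $G$ strictly dominates $H$ if and only if $u(G-H)>0$ for all $u\in\UU$. The vector $\Delta=\top-\bot\in\D$ satisfies $u(\Delta)=1$ for all $u\in\UU$.

\begin{property}[Strict dominance property]\label{p:strict}
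No optimal strategy of an initial tree is strictly dominated by another strategy of that tree.
\end{property}

\begin{lemma}\label{lem:real}
Suppose $\norm$ satisfies Properties~\ref{p:restriction} and~\ref{p:strict}, and let $U_0$ be a persistent strategy of an initial tree $T_0$. Then there is a $u\in\UU$ such that $U_0\in\norm_u(T_0)$, and $\norm_u(T)\cap\norm(T)\ne\emptyset$ for every initial tree $T$.
\end{lemma}

\begin{lemma}\label{lem:identify}
Let $O$ be a neighbourhood of $u$ in $\UU$. There is an initial tree $T$ with $\norm_u(T)=\{U\}$, such that every $u'\in\UU$ with $U\in\norm_{u'}(T)$ lies in $O$.
\end{lemma}

\begin{theorem}[Dominance theorem]\label{thm:dominance}
Let $\norm$ be chance perfect and satisfy Property~\ref{p:strict}. Then there is a unique non-empty closed set $\M\subseteq\UU$ such that, for every tree $T$,
\begin{enumerate}[label=(\alph*)]
\item $\norm(T)\subseteq\norm_\M(T)$, and
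\item $\norm(T)\cap\norm_u(T)\ne\emptyset$ for every $u\in\M$.
\end{enumerate}
\end{theorem}

So the operator can differ from $\norm_\M$ only by omitting strategies that are tied with another strategy under every $u\in\M$ that they maximize.

\begin{proof}
Let $\M$ be the set of $u\in\UU$ such that $\norm_u(T)$ meets $\norm(T)$ for every initial $T$. For fixed $T$ and $U$, the set of $u$ with $U\in\norm_u(T)$ is closed. So $\M$ is an intersection of finite unions of closed sets, and is closed. On initial trees, (b) holds by definition, and (a) holds by Property~\ref{p:extension} and Lemma~\ref{lem:real}. In particular $\M$ is not empty. Lemma~\ref{lem:initial}, applied to $\norm$ and to each $\norm_u$, gives (a) and (b) for all trees.

Suppose two closed sets $\M$ and $\M'$ satisfy (a) and (b). Let $u\in\M$, let $O$ be a neighbourhood of $u$, and take $T$ and $U$ from Lemma~\ref{lem:identify}. By (b) for $\M$, the strategy $U$ is optimal. By (a) for $\M'$, it maximizes some $u'\in\M'$, and then $u'\in O$. As $\M'$ is closed, $u\in\M'$. By symmetry, $\M=\M'$.
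\end{proof}

Three further properties remove the ties, the zero probabilities, and the dependence on the state.

\begin{property}[Dominance property]\label{p:dominance}
No optimal strategy of an initial tree is dominated by another strategy of that tree.
\end{property}

Let $U$ be a strategy of an initial tree $T$, and let $\epsilon\in(0,1)$ be rational. Form $T^{U,\epsilon}$ by replacing every leaf $r$ with a lottery. This lottery gives $r$ with chance $1-\epsilon$. With chance $\epsilon$ it gives $\top$ if the leaf belongs to $U$, and $\bot$ if not. We identify the strategies of $T^{U,\epsilon}$ with those of $T$.

\begin{property}[Continuity property]\label{p:continuity}
If $U$ is optimal in $T^{U,\epsilon}$ for every rational $\epsilon\in(0,1)$, then $U$ is optimal in $T$.
\end{property}

\begin{property}[Constant dominance property]\label{p:constant}
Let $H$ be a horse lottery. For each $\omega$, let $G_\omega$ be a constant horse lottery with $v(G_\omega,\omega)>v(H,\omega)$ for all $v\in\VV$. Then $H$ is not optimal in $H\sqcup\bigsqcup_\omega G_\omega$.
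\end{property}

\begin{theorem}[Probability--utility theorem]\label{thm:pairs}
A normal form operator is chance perfect and satisfies Properties~\ref{p:dominance} and~\ref{p:continuity} if and only if it equals $\norm_\M$ for a non-empty closed set $\M\subseteq\UU$ whose priors are all strictly positive. This set is unique. Such an operator satisfies Property~\ref{p:constant} if and only if every $u\in\M$ has the form $u(\omega,r)=p(\omega)v(r)$ with $v\in\VV$.
\end{theorem}

\begin{proof}
Let $T$ be initial, and let $U,V\in\nfd(T)$. Write $\pi_V(\omega)$ for the chance, in state $\omega$, that $V$ ends in a leaf of $U$. Under a utility $u\in\UU$ with prior $p$, the value of $V$ in $T^{U,\epsilon}$ is
\begin{equation}\label{eq:bonus}
(1-\epsilon)u(H_V)+\epsilon\sum_\omega p(\omega)\pi_V(\omega).
\end{equation}
We have $\pi_U=1$. If $V\ne U$, then $V$ has a leaf outside $U$. That leaf has non-zero likelihood, so $\pi_V(\omega)<1$ for some $\omega$.

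``only if''. Property~\ref{p:dominance} implies Property~\ref{p:strict}, so Theorem~\ref{thm:dominance} provides a set $\M$. Suppose some $u\in\M$ has $p(\omega)=0$. Let $G$ give $\top$ in state $\omega$ and $\bot$ elsewhere, let $T=G\sqcup\bot$, and let $U$ choose $\bot$. By Eq.~\eqref{eq:bonus}, in $T^{U,\epsilon}$ the strategy $U$ has value $\epsilon$ and the other has value $0$. So $U$ is optimal there by (b), and optimal in $T$ by Property~\ref{p:continuity}. But $G$ dominates $\bot$. Hence all priors are strictly positive.

Now let $T$ be any initial tree, $u\in\M$, and $U\in\norm_u(T)$. By Eq.~\eqref{eq:bonus}, $U$ is the only maximizer of $u$ in each $T^{U,\epsilon}$. By (b) and Property~\ref{p:continuity}, $U\in\norm(T)$. With (a) and Lemma~\ref{lem:initial}, this gives $\norm=\norm_\M$. Any closed set with this property satisfies (a) and (b), so $\M$ is unique.

``if''. The operator $\norm_\M$ is chance perfect. If $G$ dominates $H$ and $u$ has a strictly positive prior, then $u(G)>u(H)$, which gives Property~\ref{p:dominance}. Suppose $U$ is optimal in every $T^{U,\epsilon}$. By Eq.~\eqref{eq:bonus}, the sets
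\[
\Bigl\{u\in\M\colon u(H_U)\ge u(H_V)-\frac{\epsilon}{1-\epsilon}\text{ for all }V\in\nfd(T)\Bigr\}
\]
are non-empty. They are also compact and nested, so they have a common element $u$, and $U\in\norm_u(T)$. This gives Property~\ref{p:continuity}.

Finally, consider Property~\ref{p:constant}. If $u(\omega,r)=p(\omega)v(r)$, then, in the notation of that property,
\[
u(H)\le\max_\omega v(H,\omega)<\max_\omega u(G_\omega).
\]
So the property holds if all of $\M$ has this form. Conversely, suppose the maps $v_\omega$ of some $u\in\M$ are not all equal. Put $\bar v=\sum_\omega p(\omega)v_\omega$, and choose $\omega_0$ and $r$ with $v_{\omega_0}(r)>\bar v(r)$. For small rational $\eta>0$, the constant horse lottery $K=\eta r+(1-\eta)(\frac12\top+\frac12\bot)$ satisfies
\[
0<u(K)<v_{\omega_0}(K,\omega_0)<1.
\]
Take a rational $q$ strictly between the two middle terms, and put $K'=q\top+(1-q)\bot$. Let $H$ agree with $K$ in state $\omega_0$ and with $K'$ elsewhere, so that $u(H)>q$. For small rational $\gamma>0$, put $G_{\omega_0}=K+\gamma\Delta$ and $G_\omega=K'+\gamma\Delta$ for $\omega\ne\omega_0$. These are constant horse lotteries as in Property~\ref{p:constant}, and $u(G_\omega)\le q+\gamma<u(H)$ for every $\omega$. So $H$ is optimal, and the property fails.
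\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Relationship with Subtree Perfectness and the Extensive Form}

Since each $\norm_u$ is subtree perfect, at any node $N$ of an optimal strategy we have
\[
\st_N(\norm_\M(T))=\norm_{\M'}(\st_N(T)),
\]
where $\M'$ is the set of $u\in\M$ with a maximizer that passes through $N$. Past decisions therefore matter in just one way: they narrow the set of utilities to those that would have led to them. Full subtree perfectness asks that this narrowing have no effect.

\begin{theorem}\label{thm:single}
Let $\norm$ be chance perfect and satisfy Property~\ref{p:reduction}. The following are equivalent.
\begin{enumerate}[label=(\Alph*)]
\item $\norm$ is subtree perfect.
\item $\norm$ has an equivalent extensive form operator.
\item $\norm=\norm_u$ for a single utility $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bayes}, (C) implies (A) and (B). For the converses, write $\norm=\norm_\M$, and let $Q$ be the set of $D\in\D$ with $u(D)\ge0$ for some $u\in\M$. We claim that, under either (A) or (B), for any $D_1,\dots,D_k\in Q$ there is one $u\in\M$ with $u(D_i)\ge0$ for all $i$.

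Write $D_i=n(H-G_i)$ by Eq.~\eqref{eq:difference}, so that $H$ is optimal in each $T_i=H\sqcup G_i$. Assume (A). Some optimal strategy of $T_1\sqcup\dots\sqcup T_k$ enters some $T_i$. By subtree perfectness, it is then optimal to enter $T_i$ and choose $H$. Any $u\in\M$ that this strategy maximizes proves the claim. Assume (B), and place the $T_i$ in a coin tree. By chance perfectness, each arc to $H$ is in some optimal strategy, so the extensive form solution keeps all these arcs. Hence it is optimal to choose $H$ in every $T_i$, and the claim follows from Lemma~\ref{lem:bayes}.

By the claim, $Q$ is closed under addition, so it is a total cone. Again by the claim, a strategy $U$ of an initial tree is optimal if and only if $H_U-H_V\in Q$ for all strategies $V$ of that tree. Lemmas~\ref{lem:cone} and~\ref{lem:initial} give (C).
\end{proof}

The conclusion of \cite{HT} suggests extensive form operators, such as Seidenfeld's \cite{Seidenfeld}, for a subject who wants subtree perfectness without a total preorder. Once lotteries are allowed, and dominance is judged by chances state by state, every such proposal meets the following obstacle. No form of plan reduction or consequentialism is assumed.

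\begin{theorem}\label{thm:extensive}
Let $\ext$ be a subtree perfect extensive form operator. Then either $\nfd(\ext(T))$ contains a strictly dominated strategy of some initial tree $T$, or there is a single $u\in\UU$ with $\nfd(\ext(T))\subseteq\norm_u(T)$ for every tree $T$.
\end{theorem}

\begin{proof}
The operator $T\mapsto\nfd(\ext(T))$ is chance perfect. If the first alternative fails, Theorem~\ref{thm:dominance} gives a set $\M$, and we show that it is a singleton. Otherwise there are $u_1,u_2\in\M$, a pair $(\omega,r)$, and rationals $a$ and $b$, with $u_1(\omega,r)>b>a>u_2(\omega,r)$. Put $E=e_{\omega,r}-e_{\omega,\bot}$, and write
\[
E-b\Delta=n(H-G_1),\qquad a\Delta-E=n(H-G_2).
\]
Then $H$ is the only maximizer of $u_i$ in $H\sqcup G_i$, so $\ext$ keeps it by (b). By subtree perfectness, $\ext$ permits choosing $H$ on both branches of $\langle H\sqcup G_1,H\sqcup G_2\rangle$. But $\frac12(G_1+G_2)-H=\frac{b-a}{2n}\Delta$, so this strategy is strictly dominated.
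\end{proof}

\subsection{Relationship with Backward Induction and Maximality}

Normal form backward induction \cite{HT} assembles optimal strategies from optimal substrategies. So any choice function on horse lotteries for which it works induces an operator with Properties~\ref{p:restriction} and~\ref{p:reduction}. Property~\ref{p:extension} may fail, as it does for maximality. We can nevertheless say exactly which strategies survive in every coin tree.

\begin{corollary}
If $\norm$ satisfies Properties~\ref{p:restriction} and~\ref{p:reduction}, then there is a non-empty set $\M$ of utilities such that the persistent strategies of each initial tree $T$ are exactly the members of $\norm_\M(T)$.
\end{corollary}

\begin{proof}
The only strategy of a leaf is persistent. For every persistent strategy take a utility from Lemma~\ref{lem:support}, and collect these in $\M$. Then every persistent strategy of $T$ is in $\norm_\M(T)$. Conversely, let $u\in\M$ and $U\in\norm_u(T)$, and let $T$ be at an end of a coin tree $S$. By Lemma~\ref{lem:bayes}, $U$ extends to a member of $\norm_u(S)$, and $\norm_u(S)\subseteq\norm(S)$.
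\end{proof}

For a non-empty closed convex set $\mathcal{C}\subseteq\UU$, call a strategy $U$ of an initial tree \emph{maximal} if no strategy $V$ of that tree has $u(H_V)>u(H_U)$ for all $u\in\mathcal{C}$.

\begin{corollary}
Among the chance perfect operators that select only maximal strategies in initial trees, $\norm_{\mathcal{C}}$ is the largest.
\end{corollary}

\begin{proof}
Clearly $\norm_{\mathcal{C}}$ is such an operator. Any such operator satisfies Property~\ref{p:strict}, so it has a set $\M$ as in Theorem~\ref{thm:dominance}. By (a), it suffices to show that $\M\subseteq\mathcal{C}$. Suppose $u\in\M\setminus\mathcal{C}$. Strict separation in $\mathbb{R}^{\Omega\times\R}$ gives a finitely supported map $c$ and a number $a$ with $u(c)>a>\max_{u'\in\mathcal{C}}u'(c)$. By compactness, both can be taken rational. Write
\[
\sum_{\omega,r}c(\omega,r)(e_{\omega,r}-e_{\omega,\bot})-a\Delta=n(H-G).
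\]
In $H\sqcup G$, the strategy $H$ is the only maximizer of $u$, so it is optimal by (b). But it is not maximal.
\end{proof}

\subsection{The Need for Lotteries}

Theorem~\ref{thm:main} is false if chance nodes may carry only partitions.

\begin{example}
Let $\Omega=\{1,2\}$ and $\R=\{0,1\}$, so that a strategy gives a pair of rewards, one for each state. Before the state is observed, reject the strategies that give $(0,0)$ if some strategy gives $(1,1)$, and reject nothing else. After it is observed, reject nothing.

Plan reduction holds. So does chance perfectness: if the root reveals the state, any substrategy on one branch extends to an optimal strategy, by taking reward $1$ on the other branch when that is possible.

However, $(0,0)$ is optimal in $(0,0)\sqcup(1,0)\sqcup(0,1)$. If the operator were $\norm_\M$, some $u\in\M$ would have $u(\omega,0)\ge u(\omega,1)$ for both states. Then $(0,0)$ would be optimal in $(0,0)\sqcup(1,1)$, which it is not.
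\end{example}

\subsection{Related Work}

Hammond \cite{Hammond} derives an ordering and the independence axiom from consequentialism and consistency at all nodes. The equivalence of (A) and (C) in Theorem~\ref{thm:single} is a version of his result, and the link with (B) is a version of the normal-extensive form equivalence in \cite{HT}. What Theorem~\ref{thm:main} adds is that the expected utility form does not depend on the ordering, which is the part of Hammond's conclusion that Levi \cite{Levi} and Seidenfeld \cite{Seidenfeld} give up.

Among static axiomatizations, the closest to Corollary~\ref{cor:static} is that of De Bock and De Cooman \cite[Thm.~19]{DBDC}: coherent choice functions with the mixing property are represented by sets of lexicographic orders. De Bock \cite[Thm.~6]{DB} adds an Archimedean axiom to obtain sets of probabilities. Seidenfeld, Schervish, and Kadane \cite{SSK} work with horse lotteries, and obtain probabilities paired with almost state-independent utilities. The last two results cover sets that are not closed, which Theorem~\ref{thm:pairs} does not. On the other hand, Theorem~\ref{thm:pairs} gives exact state independence, and assumes nothing about how choice responds to adding or removing options.

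Myerson \cite[Thm.~1]{Myerson} proved that a single-valued, Pareto optimal choice rule that commutes with lotteries over feasible sets is utilitarian. Theorem~\ref{thm:extensive} is close to his result, to the dominated choices that Rabin and Weizs\"acker \cite{RW} derive from narrow bracketing, and to Elga's argument against imprecise probabilities \cite{Elga}. In those settings, separately acceptable choices can be combined freely. Chance perfectness does not say this. It says only that each of them has \emph{some} optimal completion, and that is why a set of utilities appears.

Sandomirskiy, Sung, Tamuz, and Wincelberg \cite{SSTW} require that choice probabilities in a sum of two menus have the right marginals. With monotonicity and continuity, they obtain random coefficients logit. Condition (A) of Corollary~\ref{cor:static} is a set-valued counterpart of their axiom, with mixtures in place of sums. The device of combining many copies of a problem and exchanging choices among them is familiar from their work, and from cancellation conditions such as those of Kraft, Pratt, and Seidenberg \cite{KPS}.

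Finally, take $\Omega$ to be a finite parameter space. Chance perfectness at a coin toss is then a decision-theoretic form of the conditionality principle of Cox \cite{Cox} and Birnbaum \cite{Birnbaum}. At other chance nodes, it says that solutions found before and after seeing the data agree. Theorem~\ref{thm:main} implies the likelihood principle, since $\norm_\M(T)$ depends on the history only through $\lik(T)$, up to a positive factor. It also supplies priors, which Birnbaum's theorem does not. Wald's complete class theorem \cite{Wald} supplies a prior for each admissible procedure in each problem, whereas Theorem~\ref{thm:dominance} gives one set for all problems, every member of which is used in every problem. Mixtures of experiments were used by Lindley and Savage to argue for a single prior (see \cite{Lindley}). Lim and Park \cite{LP} study dynamic consistency in the sense of the inclusion $\subseteq$ in Eq.~\eqref{eq:perfect} alone.

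\section{Conclusion}

We determined which methods of solving decision trees with lotteries are unaffected by branches lost to chance before the first decision. Under plan reduction, they are exactly the forms of E-admissibility, with generalized utilities. Under the avoidance of strictly dominated strategies, they agree, up to ties, with E-admissibility for a unique closed set of real-valued expected utilities. Sets of probabilities thus have a sequential justification of the same kind as Hammond's justification of a single probability, and this justification selects E-admissibility over maximality.

The argument concerns the normal form, and so presumes that the subject can carry out a plan. Theorem~\ref{thm:extensive} shows that this matters: a subject who combines her permitted choices freely, and never looks back, must either act on a single expected utility or accept strictly dominated strategies.

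Our results need lotteries, as we have shown, and we have proved them only for finite possibility spaces and rational chances. It remains open whether some richness condition on the possibility space can replace the fair coin.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:bayes}}

\begin{proof}
Suppose the root of $T$ is a chance node with experiment $(\ell_1,\dots,\ell_n)$ and subtrees $T_1,\dots,T_n$. By Eq.~\eqref{eq:mix},
\[
u(\lik(T)H_U)=\sum_{i=1}^nc_i\,u(\lik(T_i)H_{U_i}),
\]
where $c_i$ is the positive constant $\ell_i$ if the experiment is a lottery, and $c_i=1$ otherwise. The $U_i$ can be chosen separately, so the sum is greatest exactly when each term is.

If instead the root is a decision node, then $\lik(T_i)=\lik(T)$. A strategy is then a maximizer exactly when it enters a subtree $T_i$ of greatest maximum value and continues with a member of $\norm_u(T_i)$.

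In both cases, Eq.~\eqref{eq:perfect} holds at every child of the root that is in some maximizer. Induction on the depth of $N$ gives subtree perfectness. Let $\ext$ keep, at each decision node, the arcs to subtrees of greatest maximum value. The two descriptions above give $\nfd(\ext(T))=\norm_u(T)$ by induction on the tree.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cone}}

\begin{proof}
The set $Q\cap(-Q)$ is a subspace of $\D$. The quotient by this subspace is a totally ordered vector space if we declare the class of $D$ non-negative when $D\in Q$. Fix a reward $r_0$, and let $u(\omega,r)$ be the class of $e_{\omega,r}-e_{\omega,r_0}$. For $D\in\D$ we have $\sum_{\omega,r}D(\omega,r)(e_{\omega,r}-e_{\omega,r_0})=D$, so $u(D)$ is the class of $D$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:initial}}

\begin{proof}
The tree $T$ is the subtree of some initial tree at a node $N$. On the path from the root to $N$, remove every decision node before $N$, together with its other branches, and join up the path. At each chance node before $N$, replace the subtrees off the path by leaves. The remaining nodes keep their histories, so the result $\widehat T$ is an initial tree, with $\st_N(\widehat T)=T$ and with $N$ reached by chance. All its decision nodes lie in $T$, so restriction to $N$ is a bijection between strategies. Now apply Eq.~\eqref{eq:perfect}.
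\end{proof}

\subsection{Proof of Lemma~\ref{lem:selection}}

\begin{proof}
The maps $s$ form the product of the finite sets $\nfd(T)$ over all initial trees $T$, which is compact by Tychonoff's theorem. Let $\mathcal{F}$ be a finite set of initial trees, and let $k\ge1$. Define $K(\mathcal{F},k)$ as the set of maps $s$ for which the following list is jointly optimal: the pair $(T_0,U_0)$, followed by $k$ copies of $(T,s(T))$ for each $T\in\mathcal{F}$. This set is closed, since it depends on finitely many coordinates.

It is also non-empty. Take a coin tree with $T_0$ at one end and, at other ends, $k\,|\nfd(T)|$ copies of each $T\in\mathcal{F}$. Since $U_0$ is persistent, some optimal strategy $W$ restricts to $U_0$ at the first of these ends. For each $T\in\mathcal{F}$, by the pigeonhole principle, $W$ uses one strategy in at least $k$ of the copies of $T$. Let $s(T)$ be that strategy, and define $s$ arbitrarily outside $\mathcal{F}$.

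A witness for a list is a witness for each of its sublists. Hence
\[
K(\mathcal{F}\cup\mathcal{F}',\max\{k,k'\})\subseteq K(\mathcal{F},k)\cap K(\mathcal{F}',k').
\]
By compactness, some $s$ belongs to every $K(\mathcal{F},k)$. Every list in the statement is, up to order, a sublist of one of the lists above.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:support}}

\begin{proof}
Take $s$ from Lemma~\ref{lem:selection}. Let $P\subseteq\D$ consist of all finite sums, including the empty sum, of vectors
\[
H_{s(T)}-H_V,\qquad T\text{ initial},\quad V\in\nfd(T).
\]

First, $P$ is a total cone. It is closed under addition by definition. If $D=n(H-G)$, then $s(H\sqcup G)$ is $H$ or $G$, so $D\in P$ or $-D\in P$. Now let $D\in P$ and let $n$ be a positive integer. Either $D/n\in P$, or $-D/n\in P$, and in the second case
\[
D/n=D+(n-1)(-D/n)\in P
\]
as well. So $P$ is closed under multiplication by positive rationals.

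Next, we enlarge $P$ so that $U_0$ becomes a maximizer. The relation $H-G\in P$ is a total preorder on horse lotteries. So there is a $U^*\in\nfd(T_0)$ with $H_{U^*}-H_V\in P$ for all $V\in\nfd(T_0)$. Put $\delta=H_{U^*}-H_{U_0}$, which is in $P$, and let
\[
Q=\{D\in\D\colon D+m\delta\in P\text{ for some rational }m\ge0\}.
\]
If $D+m\delta\in P$, then the same holds for every larger $m$. The set $Q$ contains $P$ and is a total cone. Let $u$ be its utility from Lemma~\ref{lem:cone}. For every $V\in\nfd(T_0)$,
\[
H_{U_0}-H_V+\delta=H_{U^*}-H_V\in P.
\]
Hence $U_0\in\norm_u(T_0)$.

Finally, let $T$ be initial and $U\in\norm_u(T)$. We must show that $U$ is optimal. There is a power of two $m$ such that
\begin{equation}\label{eq:slack}
H_U-H_V+m\delta\in P\quad\text{for all }V\in\nfd(T).
\end{equation}
An exchange can make use of $\delta$ only once, so we scale $T$ down by a factor $m$. Let $T'$ be a coin tree with $m$ ends, with $T$ at the first and leaves at the others. Each strategy $V$ of $T$ extends uniquely to a strategy $V'$ of $T'$. Choose $V$ so that $V'=s(T')$. By Eq.~\eqref{eq:slack},
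\[
H_{U'}-H_{s(T')}+\delta=\frac1m(H_U-H_V+m\delta)\in P.
\]
So this vector equals $\sum_{i=1}^n(H_{s(T_i)}-H_{V_i})$ for some initial trees $T_i$ and strategies $V_i\in\nfd(T_i)$. Rearranging,
\begin{equation}\label{eq:balance}
(H_{U^*}-H_{U_0})+(H_{U'}-H_{s(T')})+\sum_{i=1}^n(H_{V_i}-H_{s(T_i)})=0.
\end{equation}
By Lemma~\ref{lem:selection}, the list
\[
(T_0,U_0),\ (T',s(T')),\ (T_1,s(T_1)),\ \dots,\ (T_n,s(T_n))
\]
has a witness $W$. Obtain $W'$ from $W$ by replacing these substrategies with $U^*$, $U'$, $V_1$, \dots, $V_n$. By Eqs.~\eqref{eq:exchange} and~\eqref{eq:balance}, $H_{W'}=H_W$. So $W'$ is optimal by Property~\ref{p:reduction}. Property~\ref{p:restriction} gives $U'\in\norm(T')$, and a second application gives $U\in\norm(T)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:real}}

\begin{proof}
Take $s$ from Lemma~\ref{lem:selection}. By Property~\ref{p:restriction}, $s(T)\in\norm(T)$ for every initial $T$.

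We first find a $u\in\UU$ with $s(T)\in\norm_u(T)$ for every initial $T$. By compactness of $\UU$, it suffices to consider finitely many vectors $D_i=H_{s(T_i)}-H_{V_i}$, where $V_i\in\nfd(T_i)$ and $i=1,\dots,n$, and to find a $u\in\UU$ with $u(D_i)\ge0$ for all $i$. Suppose there is none. Then the compact convex set
\[
\{(u(D_1),\dots,u(D_n))\colon u\in\UU\}\subseteq\mathbb{R}^n
\]
is disjoint from the non-negative orthant. By strict separation, there are $\lambda_i\ge0$ with
\[
\max_{u\in\UU}\sum_{i=1}^n\lambda_iu(D_i)<0.
\]
As the set is bounded, the inequality survives small changes in the $\lambda_i$. So we can take them rational, and then, by scaling, integer. Take a witness for the list made of $(T_0,U_0)$ and $\lambda_i$ copies of each $(T_i,s(T_i))$. In every such copy, replace $s(T_i)$ by $V_i$. By Eq.~\eqref{eq:exchange}, the horse lottery changes by a positive multiple of $-\sum_i\lambda_iD_i$, on which every $u\in\UU$ is positive. So the witness is strictly dominated, contrary to Property~\ref{p:strict}.

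Fix such a $u$. The second conclusion of the lemma holds, since $s(T)$ is in both sets. Suppose $U_0\notin\norm_u(T_0)$. Then $u(H_V-H_{U_0})>\epsilon$ for some $V\in\nfd(T_0)$ and some rational $\epsilon>0$. By Eq.~\eqref{eq:difference}, write
\[
H_V-H_{U_0}-\epsilon\Delta=n(H-G).
\]
Then $u(H)>u(G)$, so $s(H\sqcup G)$ is $H$. Take a witness for the list made of $(T_0,U_0)$ and $n$ copies of $(H\sqcup G,H)$. Replace $U_0$ by $V$, and $H$ by $G$ in each copy. By Eq.~\eqref{eq:exchange}, the horse lottery changes by a positive multiple of
\[
H_V-H_{U_0}-n(H-G)=\epsilon\Delta.
\]
This again contradicts Property~\ref{p:strict}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:identify}}

\begin{proof}
Choose finitely many pairs $(\omega_j,r_j)$, and rationals $a_j<u(\omega_j,r_j)<b_j$, such that $O$ contains every $u'\in\UU$ with $a_j\le u'(\omega_j,r_j)\le b_j$ for all $j$. Put $E_j=e_{\omega_j,r_j}-e_{\omega_j,\bot}$, so that $u'(E_j)=u'(\omega_j,r_j)$ for all $u'\in\UU$. Let $D_1,\dots,D_k$ be the vectors $E_j-a_j\Delta$ and $b_j\Delta-E_j$. Then $u(D_i)>0$ for all $i$, and every $u'\in\UU$ with $u'(D_i)\ge0$ for all $i$ lies in $O$.

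Write $D_i=n(H-G_i)$. Let $T$ be a coin tree with the trees $H\sqcup G_i$ at distinct ends and leaves at the rest, and let $U$ choose $H$ everywhere. By Lemma~\ref{lem:bayes}, $U$ is the only maximizer of $u$, and $U$ maximizes $u'$ only if $u'(D_i)\ge0$ for all $i$.
\end{proof}

\end{document}
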